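\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dce}{\mathsf{dCE}}
\newcommand{\ldce}{\underline{\mathsf{dCE}}}
\newcommand{\udce}{\overline{\mathsf{dCE}}}
\newcommand{\rce}{\mathsf{rCE}}
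\newcommand{\ece}{\mathsf{ECE}}
\newcommand{\cece}{\mathsf{cECE}}
\newcommand{\sint}{\mathsf{SintCE}}
\newcommand{\rint}{\mathsf{RintCE}}
\newcommand{\imb}{\mathsf{imb}}
\newcommand{\hF}{\widehat{F}}

\title{Testing the True Distance to Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{distance to calibration} of a predictor is the least average change to its predictions that makes it calibrated. Hu, Jambulapati, Tian and Yang introduced calibration testing, and solved it for a lower bound on this distance that can be quadratically smaller than the distance itself. We determine the sample complexity of testing the true distance, up to constant factors. For binary outcomes, distinguishing distance at most $\eps_2$ from distance at least $\eps_1$ takes
\[\Theta\Par{\eps_1^{-5/2}+\frac{\eps_2^2\,\eps_1^{-7}}{\log(2+\eps_2^2\,\eps_1^{-9/2})}}\]
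samples whenever $\eps_2\le c\eps_1^2$. Up to the constant $c$, this is the whole range in which testing is possible. We obtain the corresponding formula for every fixed number of classes $k$. At $\eps_2=0$ it reads $\eps_1^{-\max\{(k+3)/2,\,2(k+1)/3\}}$. Our tester runs in time $O(n\log^2(n))$ on $n$ samples and never looks at features, while our lower bound holds for testers that do.

The same methods give tight bounds for testing the convolved ECE and the surrogate interval calibration error, and close the logarithmic gap in the known bounds for tolerant closeness testing of discrete distributions. Finally, we show what it costs to pass the quadratic barrier by labeling each example several times: $\eps_2/\eps_1^2$ labels per example are necessary and sufficient, up to a factor $O(\log(\eps_1/\eps_2))$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A probabilistic prediction can be taken at face value when it is \emph{calibrated}: among the cases that receive a given prediction, outcomes occur with the predicted frequencies. No trained model is exactly calibrated. What a user can hope to verify from data is that the model is \emph{close} to one that is. This paper asks how much data that takes.

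We work with $k\ge2$ classes. An \emph{instance} consists of a finite feature space $\cX$, a predictor $f$ from $\cX$ to the simplex $\Delta^k$, and a distribution of examples $(x,y)\in\cX\times\{e_1,\ldots,e_k\}$. We write $v=f(x)$ for the prediction. A predictor $g$ is calibrated if $\E[y\mid g(x)]=g(x)$. The following quantity was proposed in \cite{BGHN23} as the ground truth against which calibration measures should be judged.

\begin{definition}[Distance to calibration]
The \emph{(true) distance to calibration} of an instance is
\[\dce:=\inf\left\{\E\norm{f(x)-g(x)}_1 : g:\cX\to\Delta^k\text{ is calibrated}\right\}.\]
The \emph{upper distance} $\udce$ is the same infimum over those $g$ that depend on $x$ only through $v$. The \emph{lower distance} $\ldce$ is the infimum of $\E\norm{u-v}_1$ over all random variables $u$ coupled with $(v,y)$ such that $\E[y\mid u]=u$.
\end{definition}

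Clearly $\ldce\le\dce\le\udce$. Hu, Jambulapati, Tian and Yang \cite{HJTY24} cast the verification of calibration as a property testing problem. For $k=2$, they showed that $\Theta(\eps^{-2})$ samples and nearly-linear time distinguish $\ldce=0$ from $\ldce\ge\eps$. They also showed that two other measures need roughly $\eps^{-5/2}$ samples or more, and left the exact complexity of those measures undetermined.

The lower distance lets the repaired prediction $u$ depend on the outcome, which no predictor can do. For example, let $y$ be a fair coin, and let the prediction be $\frac12\pm\beta$ with an independent random sign. Every calibrated predictor is at distance $\Omega(\beta)$, yet $\ldce=O(\beta^2)$. So a predictor that passes the test of \cite{HJTY24} with $n$ samples may be $\Omega(n^{-1/4})$-far from every calibrated predictor. We therefore study the testing problem for $\dce$ itself.

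\subsection{Our results}

\begin{definition}[Testing]
Let $\mathsf d$ be a calibration measure and $0\le\eps_2<\eps_1$. An \emph{$(\eps_1,\eps_2)$-tester for $\mathsf d$} is given $\cX$, $f$ and $n$ i.i.d.\ examples. With probability at least $\frac23$, it must answer ``yes'' when $\mathsf d\le\eps_2$ and ``no'' when $\mathsf d\ge\eps_1$. The \emph{sample complexity} is the least $n$ that suffices for all instances, whatever the size of $\cX$.
\end{definition}

For $\dce$, no finite $n$ suffices once $\eps_2\ge C\eps_1^2$. This is the \emph{quadratic barrier} of \cite{BGHN23,GSTT26}, and it is also the case $m=1$ of Theorem~\ref{thm:labels} below. Our main result settles the problem on the other side of the barrier. It is stated in terms of the function
\begin{equation}\label{eq:S}
S(N,\eps,a):=n_0+\frac{n_1}{\log(2+n_1/n_0)},\quad\text{where}\quad
n_0:=\frac{\sqrt N}{\eps^2}+\frac{N^{2/3}}{\eps^{4/3}},\quad
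n_1:=N\Par{\frac a{\eps^2}+\frac{a^2}{\eps^4}}.
\end{equation}

\begin{theorem}[See Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:intro}
For every $k\ge2$ there is $c>0$ such that, for $\eps_1\le c$ and $\eps_2\le c\eps_1^2$, the sample complexity of $(\eps_1,\eps_2)$-testing $\dce$ is
\[\Theta\Par{S\Par{\eps_1^{-(k-1)},\ \eps_1,\ \frac{\eps_2}{\eps_1}}}.\]
The same holds for $\udce$. The bound is attained by a tester that reads only predictions and outcomes, and runs in time $O(n\log^2(n))$. Implied constants depend only on $k$.
\end{theorem}

We point out three consequences.
\begin{itemize}
\item Testing exact calibration against distance $\eps$ takes $\Theta(\eps^{-(k+3)/2})$ samples for $k\le5$, and $\Theta(\eps^{-2(k+1)/3})$ samples for $k\ge5$. With binary outcomes, $n$ samples can thus certify distance $O(n^{-2/5})$, and no better.
\item With binary outcomes, tolerance is free up to $\eps_2=\eps_1^{9/4}$. Beyond this point the cost grows almost quadratically in $\eps_2$.
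\item At the edge of the barrier the cost is $\Theta(\eps_1^{-(k+1)}/\log\frac1{\eps_1})$. This is asymptotically less than the $\eps_1^{-(k+1)}$ samples used to learn a histogram of residuals to the same accuracy.
\end{itemize}

Next, we determine the complexity of the two binary measures studied in Section 5 of \cite{HJTY24}: the convolved ECE $\cece$ of \cite{BN24}, and the surrogate interval calibration error $\sint$ of \cite{BGHN23}. The lower bounds proved there, for $\eps_2=0$, are $\Omega(\eps_1^{-5/2}\log^{-1/4}\frac1{\eps_1})$ and $\Omega(\eps_1^{-5/2})$ respectively.

\begin{theorem}[See Theorem~\ref{thm:measures}]\label{thm:intro_measures}
For $\eps_1\le c$ and $\eps_2\le c\eps_1$, the sample complexity of $(\eps_1,\eps_2)$-testing either $\cece$ or $\sint$ is
\[\Theta\Par{\eps_1^{-5/2}+\frac{\eps_2^2\,\eps_1^{-5}}{\log(2+\eps_2^2\,\eps_1^{-5/2})}}.\]
\end{theorem}

By Theorem~\ref{thm:intro}, the exponent $\frac52$ is not a defect of these two measures. Every measure that vanishes on calibrated predictors and bounds $\dce$ from above has to pay it.

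Finally, we ask what further information would overcome the quadratic barrier. A natural candidate is to obtain $m$ conditionally independent labels for each example, say from several annotators.

\begin{theorem}[Informal, see Theorem~\ref{thm:labels}]\label{thm:intro_labels}
Let $k=2$ and $\eps_1^2\le\eps_2\le c\eps_1$. An $(\eps_1,\eps_2)$-tester for $\dce$ needs $m=\Omega(\eps_2/\eps_1^2)$ labels per example, however many examples it draws. Conversely, $m=O(\frac{\eps_2}{\eps_1^2}\log\frac{\eps_1}{\eps_2})$ labels per example suffice.
\end{theorem}

Hence no constant number of labels changes the exponent of the barrier, and a tester with $\eps_2=c\eps_1$ needs $\Theta(1/\eps_1)$ labels per example. We do not know whether the logarithm in Theorem~\ref{thm:intro_labels} is necessary. We make no runtime claims for Theorems~\ref{thm:intro_measures} and~\ref{thm:intro_labels}.

\subsection{Our techniques}

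Following \cite{BGHN23}, we bin predictions with a randomly shifted grid of width $\approx\eps_1$. This leaves $N\approx\eps_1^{1-k}$ pairs of Poisson counts with means $(\lambda_i,\mu_i)$, and we must decide whether $\sum_i|\lambda_i-\mu_i|$ is small or large. We replace $|\lambda-\mu|$ by a surrogate that vanishes on the diagonal and is band-limited as a function of $(\sqrt\lambda,\sqrt\mu)$. The surrogate has an exactly unbiased estimator, whose variance is the mean square change of the surrogate under a \emph{complex} Gaussian perturbation. Bandwidth $\sqrt L$ inflates this variance by $e^{O(L)}$, and improves the tolerance as much as an $L$-fold increase in sample size would. Tuning $L$ produces every regime of \eqref{eq:S} from one statistic.

A matching lower bound does not follow from hardness of the binned problem, because binning is lossy in both directions. In the ``yes'' case, a binned error $a$ must be repairable at the much smaller cost $a\eps_1$. We arrange this by placing residuals in adjacent opposite pairs, and hiding the means of repair in features that cannot be learned. In the ``no'' case, a large binned error does not imply a large distance, since large residuals cancel cheaply. We prove a rigidity inequality (Lemma~\ref{lem:rigid}) saying that residuals \emph{smaller than the gaps between predictions} do not cancel cheaply. We then need priors with matching moments in which almost all of the error in the ``no'' case comes from such small residuals. Lemma~\ref{lem:moments} supplies them. With the roles of its two priors exchanged, it also gives the lower bound in Theorem~\ref{thm:intro_labels}.

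\subsection{Related work}

The three distances and the quadratic relationship among them are due to \cite{BGHN23}. The true and upper distances cannot be estimated with a number of samples independent of the domain \cite{Qia26,GSTT26}. Testing with $k$ classes needs $\exp(\Omega(k))$ samples \cite{GHR24}. Our Lemma~\ref{lem:hide} uses the same kind of birthday argument as these works. Lee, Huang, Hassani and Dobriban \cite{LHHD23} found the minimax rate for testing the $\ell_2$ calibration error under smoothness and density assumptions. For Lipschitz calibration curves their rate corresponds to $\eps^{-(k+3)/2}$ samples. Theorem~\ref{thm:intro} shows that this rate holds for $\dce$, with no assumptions, exactly when $k\le5$.

Our binned problem is a form of closeness testing of distributions on $N$ elements. Its complexity is $\Theta(n_0)$ without tolerance \cite{CDVV14}, and of order $N/(\eps^2\log N)$ when the two thresholds are comparable \cite{VV11,JHW18}. In between, Canonne, Jain, Kamath and Li \cite{CJKL22} proved the bounds $O(n_0+n_1)$ and $\Omega(n_0+n_1/\log N)$. Combining these testers with random binning would give the upper bound of Theorem~\ref{thm:intro} at its two ends, and up to a logarithmic factor in between. Corollary~\ref{cor:closeness} closes the gap in \cite{CJKL22}. To our knowledge, no matching lower bound for $\dce$ was known at any feasible tolerance.

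We also borrow several tools. Trigonometric approximation for estimating norms goes back to \cite{LNS99}. The factorization $|\lambda-\mu|=|\sqrt\lambda-\sqrt\mu|(\sqrt\lambda+\sqrt\mu)$ was used for polynomial approximation in \cite{JHW18}. Moment matching by duality appears in \cite{LNS99,WY16,CJKL22}, and masking by heavy elements appears in \cite{CDVV14,DK16}. Repeated labels were used to recover moments of label probabilities in \cite{TKV17}, and for higher-order calibration in \cite{AGGPW25}.

\section{Preliminaries}\label{sec:prelims}

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for, or hide, positive constants depending at most on $k$. Runtimes count arithmetic operations. We write $(t)_+:=\max(t,0)$ and $(X)_j:=X(X-1)\cdots(X-j+1)$. We let $p(x):=\E[y\mid x]$ and $\ece:=\E\norm{\E[y-v\mid v]}_1$. For a partition $\cP$ of $\Delta^k$, we let
\[\ece_\cP:=\sum_{B\in\cP}\norm{\E[(y-v)\ind(v\in B)]}_1.\]

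We use the following immediate facts freely. For any random variable $u$, the variable $\E[y\mid u]$ is calibrated. Replacing $f$ by $f'$ changes $\dce$ by at most $\E\norm{f(x)-f'(x)}_1$. If $f$ is injective then $\dce=\udce$. With $\kappa:=n_1/n_0$ we have $S\asymp n_0\frac{2+\kappa}{\log(2+\kappa)}$, so scaling the arguments of $S$ by constants changes it by a constant factor.

We also need the Markov and Bernstein inequalities (see \cite{DL93}). If $Q$ is a polynomial of degree at most $M$ and $|Q|\le1$ on $[A,B]$, then
\begin{equation}\label{eq:mb}
|Q'(t)|\le\min\Par{\frac{2M^2}{B-A},\ \frac M{\sqrt{(t-A)(B-t)}}}\quad\text{for all }t\in(A,B).
\end{equation}

The next lemma is the argument behind the interval calibration error of \cite{BGHN23}, written for $k$ classes.

\begin{lemma}\label{lem:bin}
Let $\cP$ be the partition of $\Delta^k$ induced by a uniformly shifted grid of cubes of side $w\le1$ in $\R^k$. For every shift, $|\cP|\lesssim w^{1-k}$ and $\udce\le\ece_\cP+kw$. Moreover, $\E_\cP[\ece_\cP]\le(1+\frac4w)\ldce$.
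\end{lemma}
\begin{proof}
The simplex has dimension $k-1$, which gives the bound on $|\cP|$. Let $B$ be the cell containing $v$. The calibrated predictor $\E[y\mid B]$ differs from $v$ by at most $\norm{\E[y-v\mid B]}_1+kw$, which gives the bound on $\udce$. Finally, if $\E[y\mid u]=u$, then for every fixed cell $B$,
\[\E[(y-v)\ind(v\in B)]=\E[(u-v)\ind(v\in B)]+\E[(y-u)(\ind(v\in B)-\ind(u\in B))].\]
So $\ece_\cP\le\E\norm{u-v}_1+4\Pr[u,v\text{ lie in different cells}]$. A random shift separates $u$ from $v$ with probability at most $\norm{u-v}_1/w$.
\end{proof}

\section{A tolerant tester}\label{sec:upper}

This section proves the upper bound in Theorem~\ref{thm:intro}. We construct the surrogate for $|\lambda-\mu|$ in Section~\ref{ssec:surrogate}, analyze its estimator in Section~\ref{ssec:estimator}, and assemble the tester in Section~\ref{ssec:tester}.

\subsection{A band-limited surrogate}\label{ssec:surrogate}

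Fix $n\ge2$ and $L\ge1$, and let $J:=\lceil\log_2(2\sqrt{Ln})\rceil$. Define
\[h(t):=\sum_{j=0}^J2^j\Par{1-\cos(2^{-j}t)},\quad G(r,s):=h(r-s)h(r+s),\quad F(\lambda,\mu):=\frac1LG\Par{\sqrt{L\lambda},\sqrt{L\mu}}.\]
Expanding the product writes $G$ as a linear combination of $O(J^2)$ terms $\cos(\gamma r+\gamma's)$. Since $G$ is even in $s$, each term may be replaced by $\cos(\gamma r)\cos(\gamma's)$. Therefore
\begin{equation}\label{eq:expansion}
F\text{ is an explicit linear combination of }O(J^2)\text{ products }\cos(\omega\sqrt\lambda)\cos(\omega'\sqrt\mu).
\end{equation}
In particular, $F$ is an entire function of $(\lambda,\mu)$, and the choice of square roots is immaterial.

\begin{lemma}\label{lem:h}
For complex $z$, we have $|h(z)|\lesssim\min(|z|^2,|z|)e^{|\mathrm{Im}\,z|}$ and $|h'(z)|\lesssim\sqrt{|z|}\,e^{|\mathrm{Im}\,z|}$. For real $t$ with $|t|\le2^J$, we have $h(t)\asymp t^2/(1+|t|)$.
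\end{lemma}
\begin{proof}
We use $|\sin z|\le\min(1,|z|)e^{|\mathrm{Im}\,z|}$. Since $1-\cos z=2\sin^2\frac z2$, the first bound follows from $\sum_{j\ge0}2^j\min(1,4^{-j}|z|^2)\lesssim\min(|z|^2,|z|)$. Since $h'(z)=\sum_j\sin(2^{-j}z)$, the second follows from $\min(1,2^{-j}|z|)\le2^{-j/2}\sqrt{|z|}$. For real $t$ all terms of $h$ are nonnegative. The term with the least $j\ge0$ such that $2^j\ge|t|$ is at least $2^{-j}t^2/3\ge\min(t^2,|t|)/6$.
\end{proof}

\begin{lemma}\label{lem:mean}
For $\lambda,\mu\in[0,n]$,
\[F(\lambda,\mu)\asymp\frac{(\lambda-\mu)^2}{|\lambda-\mu|+\sqrt{(\lambda+\mu)/L}+1/L}.\]
\end{lemma}
\begin{proof}
Let $r=\sqrt{L\lambda}$, $s=\sqrt{L\mu}$, $d=|r-s|$ and $b=r+s$. Then $d\le b\le2^J$, so Lemma~\ref{lem:h} gives
\[G(r,s)\asymp\frac{d^2b^2}{(1+d)(1+b)}\asymp\frac{(db)^2}{db+b+1}.\]
Substitute $db=L|\lambda-\mu|$ and $b\asymp\sqrt{L(\lambda+\mu)}$.
\end{proof}

\subsection{Unbiased estimation}\label{ssec:estimator}

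Write $F(\lambda,\mu)=\sum_{j,l}F_{jl}\lambda^j\mu^l$. For integers $X,Y\ge0$, define the finite sum
\[\hF(X,Y):=\sum_{j,l}F_{jl}\,(X)_j(Y)_l.\]

\begin{lemma}\label{lem:var}
There is a universal constant $C_0\ge1$ such that, for independent $X\sim\Poi(\lambda)$ and $Y\sim\Poi(\mu)$ with $\lambda,\mu\le n$,
\[\E\hF(X,Y)=F(\lambda,\mu),\qquad\Var\,\hF(X,Y)\le e^{C_0L}\Par{\lambda+\mu+\sqrt n\,F(\lambda,\mu)}.\]
\end{lemma}
\begin{proof}
Let $Z_1,Z_2$ be independent standard complex Gaussians, so that $\E[Z_1^i\overline{Z_1}^{\,i'}]=i!\,\ind(i=i')$. Let $\lambda'=\lambda+\sqrt\lambda Z_1$ and $\mu'=\mu+\sqrt\mu Z_2$. Then $\E(X)_j=\lambda^j=\E(\lambda')^j$. The identity $(X)_j(X)_l=\sum_i\binom ji\binom li i!\,(X)_{j+l-i}$ further gives
\[\E[(X)_j(X)_l]=\sum_i\binom ji\binom li i!\,\lambda^{j+l-i}=\E\Big[(\lambda')^j\,\overline{\lambda'}^{\,l}\Big].\]
The same holds for $Y$ and $\mu'$. Summing against the Taylor coefficients shows that $\hF$ is unbiased and
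\begin{equation}\label{eq:complex}
\Var\,\hF(X,Y)=\E\left|F(\lambda',\mu')-F(\lambda,\mu)\right|^2.
\end{equation}
The sums converge absolutely, because by \eqref{eq:expansion}, $\sum_{j,l}|F_{jl}|t^{j+l}$ grows at most exponentially in $\sqrt t$.

Define $r,s,d,b$ as in Lemma~\ref{lem:mean}. Let $r',s'$ be square roots of $L\lambda',L\mu'$ with nonnegative real parts, and let $R:=\sqrt L(|Z_1|+|Z_2|)$. We have $|r'^2-r^2|=r\sqrt L|Z_1|$ and $|r'+r|\ge r$, so $|r'-r|\le\sqrt L|Z_1|$ (if $r=0$ then $r'=0$). The same argument applies to $s'$. Along the segment from $(r,s)$ to $(r',s')$, both arguments of $h$ therefore move by at most $R$.

\emph{Case 1: $b\ge1$.} Integrating the derivative of $G$ along this segment and using Lemma~\ref{lem:h},
\[|G(r',s')-G(r,s)|\lesssim Re^{2R}\Par{\sqrt{d+R}\,(b+R)+(d+R)\sqrt{b+R}}\lesssim e^{3R}\,b\sqrt{1+d}.\]

\emph{Case 2: $b<1$.} Lemma~\ref{lem:h} gives $|G(r',s')|\lesssim e^{2R}|r'^2-s'^2|\le e^{2R}(b^2+bR)$ and $G(r,s)\lesssim b^2$. So the final bound of Case 1 holds here too.

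Since $\E e^{6R}\le e^{CL}$, \eqref{eq:complex} is at most $e^{C'L}b^2(1+d)$. Here $b^2\le2L(\lambda+\mu)$. If $d\ge1$, then also $b^2d\lesssim b\,G(r,s)\le2L^{3/2}\sqrt n\,F(\lambda,\mu)$. The powers of $L$ and the constants are absorbed into $e^{C_0L}$.
\end{proof}

\begin{lemma}\label{lem:time}
We have $\hF(0,0)=0$, and $\hF(X,Y)$ can be evaluated in time $O((1+X+Y)J^2)$.
\end{lemma}
\begin{proof}
First, $\hF(0,0)=F(0,0)=0$. By \eqref{eq:expansion}, it suffices to evaluate the estimator of $\cos(\omega\sqrt\lambda)$, namely $c_X:=\sum_j\frac{(-\omega^2)^j}{(2j)!}(X)_j$, in time $O(1+X)$. This is the Kummer function ${}_1F_1(-X;\frac12;\frac{\omega^2}4)$. It satisfies $c_0=1$ and
\[\Par{X+\tfrac12}c_{X+1}=\Par{2X+\tfrac12-\tfrac{\omega^2}4}c_X-Xc_{X-1},\]
as can be checked by comparing coefficients of $\omega^{2j}$.
\end{proof}

\subsection{Testing via the surrogate}\label{ssec:tester}

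We state the core guarantee for a random partition, as Section~\ref{sec:measures} needs this generality. Let $(\xi,z)$ be a random pair with $z\in[-1,1]$. Let $\cP$ be an independent random finite partition of the range of $\xi$, whose law is known. The \emph{imbalance} is
\[\imb:=\E_\cP\sum_{B\in\cP}\left|\E[z\,\ind(\xi\in B)]\right|.\]

\begin{proposition}\label{prop:core}
There is a universal $c>0$ such that the following holds when $\E|\cP|\le N$, $\eps\le1$ and $0\le a\le c\eps$. With $n=O(S(N,\eps,a))$ copies of $(\xi,z)$, one can distinguish $\imb\le a$ from $\imb\ge\eps$ with probability at least $0.9$. If $\cP$ is deterministic and each sample comes with the name of its cell, the runtime is $O(n\log^2(n))$.
\end{proposition}
\begin{proof}
Let $n=C_1S(N,\eps,a)$ for a large constant $C_1$, and let $L=\frac1{4C_0}\log\frac n{n_0}\ge1$. Consider the following statistic.
\begin{enumerate}
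\item Draw $\Poi(n)$ samples. Round each $z$ at random to $\pm1$, preserving its mean.
\item For a set $B$, let $X_B$ and $Y_B$ count the samples with $\xi\in B$ and sign $+1$ and $-1$, respectively.
\item Let $T:=\E_\cP\sum_{B\in\cP}\hF(X_B,Y_B)$.
\end{enumerate}
With probability at least $0.99$, at most $2n$ samples are drawn. For each fixed $\cP$ the counts are independent Poisson variables. Their means $\lambda_B,\mu_B$ add up to $n$ over all cells, and $\lambda_B-\mu_B=n\E[z\ind(\xi\in B)]$. Let $D=n\cdot\imb$. By Lemma~\ref{lem:mean}, and the Cauchy--Schwarz inequality over pairs $(\cP,B)$,
\[\frac{D^2}{D+\sqrt{nN/L}+N/L}\lesssim\E T\lesssim D.\]
Variance is convex, so Lemma~\ref{lem:var} gives $\Var\,T\le e^{C_0L}(n+\sqrt n\,\E T)$. By Chebyshev's inequality and AM--GM, with probability at least $0.95$,
\[|T-\E T|\le\tfrac12\E T+18e^{C_0L}\sqrt n.\]
If $\imb\le a$ then $\E T\lesssim an$. If $\imb\ge\eps$ then $\E T\gtrsim\theta$, where
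\[\theta:=\min\Par{\eps n,\ \eps^2n^{3/2}\sqrt{L/N},\ \eps^2n^2L/N}.\]
Thresholding $T$ at a small constant times $\theta$ therefore succeeds, provided $\theta$ exceeds both $e^{C_0L}\sqrt n$ and $an$ by a large enough constant factor. We check these two conditions.

By the definition of $n_0$, the three terms of $\theta/\sqrt n$ are at least $(n/n_0)^{1/2}$, $n/n_0$ and $(n/n_0)^{3/2}$. Since $e^{C_0L}=(n/n_0)^{1/4}$, we get $\theta\ge C_1^{1/4}e^{C_0L}\sqrt n$.

Next, let $\kappa=n_1/n_0$. For large $C_1$ we have $n/n_0\ge\sqrt{2+\kappa}$, so $nL\gtrsim C_1n_1$. With $\rho=a/\eps^2$, this says $nL/N\gtrsim C_1(\rho+\rho^2)$. Hence $\theta\gtrsim\min(1/c,\sqrt{C_1})\cdot an$, which suffices for small $c$ and large $C_1$.

For the runtime, sort the samples by cell and apply Lemma~\ref{lem:time} to each nonempty cell, noting that $J=O(\log n)$.
\end{proof}

The resulting calibration tester separates the lower distance from the upper distance. It is therefore a tester for every measure between them.

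\begin{theorem}\label{thm:upper}
Let $\eps_1\le1$ and $\eps_2\le c\eps_1^2$. Given $n=O(S(\eps_1^{1-k},\eps_1,\eps_2/\eps_1))$ copies of $(v,y)$, one can distinguish $\ldce\le\eps_2$ from $\udce\ge\eps_1$ with probability at least $\frac23$, in time $O(n\log^2(n))$.
\end{theorem}
\begin{proof}
Draw one partition $\cP$ as in Lemma~\ref{lem:bin} with $w=\frac{\eps_1}{2k}$, and fix it. If $\udce\ge\eps_1$, then $\ece_\cP\ge\eps_1/2$. If $\ldce\le\eps_2$, then Markov's inequality gives $\ece_\cP\le100k\eps_2/\eps_1$ with probability at least $0.9$.

For each sample draw a uniform $j\in[k]$, and set $\xi=(v,j)$ and $z=y_j-v_j$. For the partition into cells $B\times\{j\}$, the imbalance equals $\frac1k\ece_\cP$. Apply Proposition~\ref{prop:core} with $N\asymp\eps_1^{1-k}$, $\eps=\frac{\eps_1}{2k}$ and $a=100\eps_2/\eps_1$.
\end{proof}

\section{Sample complexity lower bound}\label{sec:lower}

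We now show that Theorem~\ref{thm:upper} is optimal, even for testers that see features. Section~\ref{ssec:moments} contains the moment matching lemma. Section~\ref{ssec:poisson} uses it to build two indistinguishable families of Poisson counts, and Section~\ref{ssec:embed} turns these into predictors.

\subsection{Moment matching}\label{ssec:moments}

\begin{lemma}\label{lem:moments}
Let $I\supseteq[-\tau,\tau]$ be a compact interval, where $\tau>0$. Suppose that every polynomial $Q$ of degree at most $M$ satisfies $|Q'|\le\omega\max_I|Q|$ on $[-\tau,\tau]$, and that $\omega\tau\le\frac14$. Then there are finitely supported distributions $\pi_0,\pi_1$ on $I$ with the same first $M$ moments, such that
\begin{itemize}
\item $\pi_0(\{0\})\ge\frac12$ and $\E_{\pi_0}|t|\le2\omega\tau^2$;
\item $\pi_1(\{\tau\}),\pi_1(\{-\tau\})\ge\frac14$ and $\E_{\pi_1}[|t|\,\ind(|t|\ne\tau)]\le2\omega\tau^2$.
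\end{itemize}
If $M=1$, both expectations can be taken to be zero.
\end{lemma}
\begin{proof}
Give the space of polynomials $P$ with degree at most $M$ and $P(0)=0$ the norm $\max_I\frac{|P(t)|}{|t|+\tau}$. Suppose $P=tQ$ has norm at most $1$. For $|t|\ge\tau$ we have $|Q(t)|\le2$, and so for $|t|\le\tau$ we have $|Q(t)|\le2+\omega\tau\max_I|Q|$. Thus $\max_I|Q|\le4$, and
\[|P(\tau)+P(-\tau)|=\tau|Q(\tau)-Q(-\tau)|\le8\omega\tau^2.\]
The unit ball of the dual norm is the convex hull of the functionals $P\mapsto\pm\frac{P(t)}{|t|+\tau}$, $t\in I$. So there is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $I$ with
\[\int P\,d\sigma=P(\tau)+P(-\tau)\text{ for all such }P,\qquad\int(|t|+\tau)\,d|\sigma|\le8\omega\tau^2.\]
In particular, $|\sigma|(I)\le2$. Let $\pi_0=\frac14\sigma_+$ and $\pi_1=\frac14(\delta_\tau+\delta_{-\tau}+\sigma_-)$, and complete each to a probability distribution by adding mass at $0$. If $M=1$ we may take $\sigma=0$.
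\end{proof}

\subsection{Indistinguishable Poisson counts}\label{ssec:poisson}

Fix an integer $M\ge1$ and reals $\ell>0$ and $\beta\in(0,\frac12]$. Set
\[\gamma:=\frac1{200},\quad\tau:=\beta\ell,\quad\omega:=\frac2\gamma\min\Par{M,\sqrt{M/\ell}},\quad\alpha:=\frac{2\omega\tau^2}\ell=800\beta^2\min\Par{\ell M,\sqrt{\ell M}}.\]
Assume that $\alpha\le\beta/2$, which is the same as $\omega\tau\le\frac14$. We choose an interval $I$ according to two cases.
\begin{itemize}
\item \emph{Dense case, $\ell\ge\gamma M$.} Let $R=\sqrt{\gamma M\ell}\le\ell$ and $I=[-R,R]$. Here $\omega\ge2M/R$, so $\tau\le R/2$.
\item \emph{Sparse case, $\ell<\gamma M$.} Let $R=4\gamma M$ and $I=[-\ell,R-\ell]$. For $|t|\le\tau$, the product of the distances from $t$ to the endpoints of $I$ is at least $\gamma M\ell$.
\end{itemize}
In both cases \eqref{eq:mb} verifies the hypothesis of Lemma~\ref{lem:moments}, and we obtain $\pi_0,\pi_1$.

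Let $q:=\frac12\min(1,\ell)$. For $b\in\{0,1\}$, define a prior on pairs $(\lambda,\mu)$ as follows. With probability $q$, let $\lambda=\mu$ be exponentially distributed with mean $1$. Otherwise, let $(\lambda,\mu)=(\ell+t,\ell)$ with $t\sim\pi_b$. Let $P_b$ be the resulting mixture of the laws $\Poi(\lambda)\otimes\Poi(\mu)$.

\begin{lemma}\label{lem:chi}
For a universal constant $C$, $\chi^2(P_1\|P_0)\le Ce^{-M}\beta^4\min(\ell^2,\ell^3)$.
\end{lemma}
\begin{proof}
Let $m_d:=\int t^d\,d(\pi_1-\pi_0)$, which vanishes for $d\le M$. We have $|t|\le R$ on $I$ and $\omega R\lesssim M^2$, so
\[|m_d|\le(\tau^2+4\omega\tau^2R)R^{d-2}\lesssim M^2\tau^2R^{d-2}\quad\text{for }d\ge2.\]
Let $\mathsf p_\lambda$ be the mass function of $\Poi(\lambda)$, and let $\delta(j):=\int\mathsf p_{\ell+t}(j)\,d(\pi_1-\pi_0)(t)$. Then $|P_1(j,l)-P_0(j,l)|\le|\delta(j)|\,\mathsf p_\ell(l)$.

\emph{Dense case.} We have $P_0(j,l)\ge\frac14\mathsf p_\ell(j)\mathsf p_\ell(l)$. The identity $\sum_j\mathsf p_{\ell+t}(j)\mathsf p_{\ell+t'}(j)/\mathsf p_\ell(j)=e^{tt'/\ell}$ gives
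\[\chi^2(P_1\|P_0)\le4\sum_{d>M}\frac{m_d^2}{d!\,\ell^d}\lesssim\frac{M^4\tau^4}{\ell^2}\sum_{d>M}\frac{(\gamma M)^{d-2}}{d!}\lesssim M^4(e\gamma)^M\beta^4\ell^2.\]
This suffices, because $\ell\ge\gamma$.

\emph{Sparse case.} The exponential component gives $P_0(j,l)\ge q\binom{j+l}j3^{-j-l-1}\ge\frac q34^{-j-l}$. The generating function of $\delta$ is $\sum_j\delta(j)z^j=e^{\ell(z-1)}\sum_{d>M}m_d(z-1)^d/d!$. On the circle $|z|=2$ its modulus is at most
\[e^\ell\sum_{d>M}\frac{3^d|m_d|}{d!}\lesssim e^\ell M^2\tau^26^{-M},\]
where we used $3eR/M<\frac16$. By Parseval's identity, the square of this quantity bounds $\sum_j4^j\delta(j)^2$. Also $\sum_l4^l\mathsf p_\ell(l)^2\le e^{2\ell}$. Therefore $\chi^2(P_1\|P_0)\lesssim e^{4\ell}M^436^{-M}\tau^4/q$. To finish, use $\ell<\gamma M$ and $\tau^4/q\le2M^2\beta^4\min(\ell^2,\ell^3)$.
\end{proof}

\begin{proposition}\label{prop:priors}
Let $N$ exceed a universal constant, let $\beta\in(0,\frac12]$, and let $0\le a\le\beta/2$. There are a real $n\gtrsim S(N,\beta,a)$ and distributions $\Pi_0,\Pi_1$ over pairs of vectors $\lambda,\mu\in\R^N_{\ge0}$ with the following properties, where $\ell:=n/N$ and $W:=\norm\lambda_1+\norm\mu_1$.
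\begin{enumerate}
\item The two mixtures of $\bigotimes_i\Poi(\lambda_i)\otimes\Poi(\mu_i)$ are within total variation distance $0.02$.
\item Under either distribution, with probability at least $0.98$, $\norm\lambda_1,\norm\mu_1\ge n/8$ and $W\le400n$.
\item Under $\Pi_0$, with probability at least $0.99$, $\norm{\lambda-\mu}_1\le100an$.
\item Call $i$ \emph{good} if $(\lambda_i,\mu_i)=((1\pm\beta)\ell,\ell)$. Under $\Pi_1$, with probability at least $0.98$, there are at least $N/16$ good indices of each sign, and the other indices contribute at most $100an$ to $\norm{\lambda-\mu}_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We draw the pairs $(\lambda_i,\mu_i)$ independently from the priors above, and need to choose $n$ and $M$. Let $n_0,n_1$ be as in \eqref{eq:S} for the arguments $(N,\beta,a)$. Let $\kappa=n_1/n_0$ and $\rho=a/\beta^2$. One of the two terms of $n_0$ is at least $n_0/2$, so Lemma~\ref{lem:chi} gives
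\begin{equation}\label{eq:totalchi}
N\chi^2(P_1\|P_0)\lesssim e^{-M}\min\Par{\frac{\beta^4n^2}N,\frac{\beta^4n^3}{N^2}}\lesssim e^{-M}\Par{\Par{\frac n{n_0}}^2+\Par{\frac n{n_0}}^3}.
\end{equation}
We use whichever of the following choices has the larger $n$.

\emph{First choice: $M=1$ and $n=cn_0$.} Since $\beta^2n_0\le2N$, we have $\alpha/\beta\le800\sqrt{2c}\le\frac12$ for small $c$, so the priors are defined. For small $c$, the left side of \eqref{eq:totalchi} is at most $10^{-3}$.

\emph{Second choice: $M=\lceil C\log(2+\kappa)\rceil$ and $n=cn_1/M$.} Since $n/n_0\le\kappa$, the left side of \eqref{eq:totalchi} is at most $10^{-3}$ for large $C$. Since $\ell M=c(\rho+\rho^2)$, we have $\alpha\le800\sqrt{2c}\,\beta^2\rho\le a$ for small $c$. In particular the priors are defined.

For either choice, the total variation distance is at most $\frac12\sqrt{e^{0.001}-1}\le0.02$. Also, the two expectations in Lemma~\ref{lem:moments} are at most $a\ell$, and so $\E W\le4n$. The upper bounds in Items 2--4 now follow from Markov's inequality. Under $\Pi_0$ a pair equals $(\ell,\ell)$ with probability at least $\frac14$. Under $\Pi_1$ it is good with a given sign with probability at least $\frac18$. The lower bounds in Items 2 and 4 follow from Chernoff bounds.
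\end{proof}

\subsection{From counts to predictors}\label{ssec:embed}

For a finitely supported law $\nu$ of a pair $(v,p)\in\Delta^k\times\Delta^k$, define the \emph{randomized distance}
\[\rce(\nu):=\inf\left\{\E\norm{u-v}_1:(v,p)\sim\nu,\ \E[p\mid u]=u\right\},\]
where the infimum is over couplings. We think of $p$ as the label distribution of an example with prediction $v$. When $p=y$, this quantity is $\ldce$.

\begin{lemma}[Rigidity]\label{lem:rigid}
If distinct values of $v$ are at $\ell_1$ distance at least $\beta$, then
\[5\,\rce(\nu)\ge\E\norm{\E[p-v\mid v]}_1-2\,\E\Par{\norm{p-v}_1-\beta}_+.\]
\end{lemma}
\begin{proof}
Let $\sigma(v)\in\{\pm1\}^k$ be the sign pattern of $\E[p-v\mid v]$. Given a feasible $u$, let $v^*$ be the point of the support of $v$ nearest to $u$. Since $v^*$ is a function of $u$, we have $\E\langle\sigma(v^*),p-u\rangle=0$. Hence
\begin{align*}
\E\norm{u-v}_1\ge\E\langle\sigma(v^*),p-v\rangle&\ge\E\langle\sigma(v),p-v\rangle-2\E[\norm{p-v}_1\ind(v^*\ne v)]\\
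&\ge\E\norm{\E[p-v\mid v]}_1-2\E\Par{\norm{p-v}_1-\beta}_+-2\beta\Pr[v^*\ne v].
\end{align*}
If $v^*\ne v$ then $\norm{u-v}_1\ge\beta/2$. So $2\beta\Pr[v^*\ne v]\le4\E\norm{u-v}_1$.
\end{proof}

The next lemma realizes $\rce(\nu)$ as a true distance, using features that reveal nothing. Let $V$ be a finite set containing the support of $v$. Define a random instance $\cI_K(\nu)$ on $\cX=V\times[K]$ as follows. The point $x=(v,j)$ has mass $\nu(v)/K$ and prediction $v$. Its label distribution $p(x)$ is drawn once, independently for each $x$, from the law of $p$ given $v$.

\begin{lemma}[Hiding]\label{lem:hide}
As $K\to\infty$, the true distance of $\cI_K(\nu)$ converges in probability to $\rce(\nu)$. Moreover, suppose we draw the instance and then $n$ examples with $m$ labels each. The result is within total variation distance $n^2/K$ of $n$ independent repetitions of the following experiment: draw $(v,p)\sim\nu$, a uniform $j\in[K]$, and $m$ labels from $p$, and report $(v,j)$ and the labels.
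\end{lemma}
\begin{proof}
The two experiments agree unless an index $j$ repeats, which proves the second claim.

For the first, suppose two laws of $(u,v,p)$ are within total variation distance $\delta$, and $\E[p\mid u]=u$ under one of them. Under the other, $\E\norm{\E[p\mid u]-u}_1=\sup_{\norm\sigma_\infty\le1}\E\langle\sigma(u),p-u\rangle\le4\delta$. So replacing $u$ by $\E[p\mid u]$ restores calibration, and the costs under the two laws differ by $O(\delta)$.

Take a nearly optimal coupling for $\rce(\nu)$. We may assume $u$ takes finitely many values, by replacing it with its conditional mean on the cells of a fine grid. Draw $(u(x),p(x))$ jointly from this coupling given $v$, independently for each $x$. As $K\to\infty$, the law of $(u,v,p)$ in the instance converges to the coupling in total variation, in probability. So $\dce$ is at most the cost of the coupling plus $o(1)$.

Conversely, a calibrated $g$ induces a conditional law of $u=g(x)$ given $(v,p)$. The law of $(v,p)$ in the instance converges to $\nu$. Applying the same conditional law to $\nu$ and restoring calibration gives $\rce(\nu)\le\dce+o(1)$.
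\end{proof}

We now encode Poisson means as a distribution of $(v,y)$. For small $\beta$, choose $N\asymp\beta^{1-k}$ points $v_i$ near the center of $\Delta^k$ at pairwise $\ell_1$ distance at least $3\beta$, and let $v_i':=v_i+\frac\beta2(e_1-e_2)$. We can do so with all coordinates of all $2N$ points at least $\frac1{2k}$. Let $\cD_i^\pm$ be the law under which $v$ is uniform on $\{v_i,v_i'\}$ and
\[\E[y\mid v=v_i]=v_i\pm\frac{e_1-e_2}{2k},\qquad\E[y\mid v=v_i']=v_i'\mp\frac{e_1-e_2}{2k}.\]
For vectors $\lambda,\mu$, define $\cD_{\lambda,\mu}:=\frac1W\sum_i(\lambda_i\cD_i^++\mu_i\cD_i^-)$.

\begin{lemma}\label{lem:embed}
Let $a\le\beta/3200$, and apply Proposition~\ref{prop:priors}. On the events of Items 2 and 3, $\cD_{\lambda,\mu}$ has $\ece\le400a$ and $\ldce\le200a\beta$. On the events of Items 2 and 4, the law $\nu$ of $(v,\E[y\mid v])$ has $\rce(\nu)\ge\beta/(32000k)$.
\end{lemma}
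\begin{proof}
At $v_i$ and $v_i'$, the residual $\E[y-v\mid v]$ has $\ell_1$ norm $\frac{|\lambda_i-\mu_i|}{k(\lambda_i+\mu_i)}$. So $\ece=\frac{\norm{\lambda-\mu}_1}{kW}$, and the first bound follows from $W\ge n/4$.

Write $\lambda_i\cD_i^++\mu_i\cD_i^-$ as $\min(\lambda_i,\mu_i)(\cD_i^++\cD_i^-)$ plus $|\lambda_i-\mu_i|$ times one of $\cD_i^\pm$. The first part is calibrated, and there we set $u=v$. The second part has mean label $\frac12(v_i+v_i')$, and there we set $u$ to this value. This gives $\ldce\le\frac\beta2\norm{\lambda-\mu}_1/W\le200a\beta$.

For the last claim, good indices have residuals of norm at most $\beta$, and contribute at least $\frac{\beta n}{8kW}$ to $\ece$. The other indices contribute at most $\frac{100an}{kW}$. Lemma~\ref{lem:rigid} gives $5\,\rce(\nu)\ge(\frac\beta8-200a)\frac n{kW}\ge\frac\beta{6400k}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps_1\le c$ and $\eps_2\le c\eps_1^2$. Every $(\eps_1,\eps_2)$-tester for $\dce$ or for $\udce$ needs $\Omega(S(\eps_1^{1-k},\eps_1,\eps_2/\eps_1))$ samples.
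\end{theorem}
\begin{proof}
Let $\beta=64000k\eps_1$ and $a=\eps_2/(400\beta)$, and take $n,\Pi_0,\Pi_1$ from Proposition~\ref{prop:priors}. Suppose a tester uses at most $n/8$ samples.

First let $\eps_2>0$. Draw $(\lambda,\mu)\sim\Pi_b$, and let $(v,y)\sim\cD_{\lambda,\mu}$. Let $\nu$ be the law of $(v,y)$ if $b=0$, and the law of $(v,\E[y\mid v])$ if $b=1$. By Lemma~\ref{lem:embed}, with probability at least $0.96$ we have $\rce(\nu)\le\eps_2/2$ when $b=0$, and $\rce(\nu)\ge2\eps_1$ when $b=1$. Form $\cI_K(\nu)$ for large $K$, and make $f$ injective by a fixed, arbitrarily small perturbation. Neither $\cX$ nor $f$ depends on $b$ or on the random choices. By Lemma~\ref{lem:hide}, with probability at least $0.95$, the value $\dce=\udce$ is at most $\eps_2$ when $b=0$ and at least $\eps_1$ when $b=1$.

Given counts $X_i\sim\Poi(\lambda_i)$ and $Y_i\sim\Poi(\mu_i)$, we can simulate the tester's input without knowing $b$. Draw $X_i$ samples from $\cD_i^+$ and $Y_i$ samples from $\cD_i^-$ for each $i$, shuffle them, and attach uniform indices in $[K]$. This yields $\Poi(W)$ i.i.d.\ samples from $\cD_{\lambda,\mu}$. When $W\ge n/4$, there are at least $n/8$ of them with probability at least $0.99$. By Lemma~\ref{lem:hide}, the simulation is accurate to total variation distance $0.01$ for large $K$. So the tester recovers $b$ from the counts with probability at least $\frac23-0.07$ for each $b$. This contradicts Item 1 of Proposition~\ref{prop:priors}.

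If $\eps_2=0$, then $\cD_{\lambda,\mu}$ is exactly calibrated under $\Pi_0$. The same argument then applies with $x=v$ and no hiding.
\end{proof}

\section{Consequences for other measures}\label{sec:measures}

In this section we apply Propositions~\ref{prop:core} and~\ref{prop:priors} to three more testing problems. From here on $k=2$, and we identify $v$ and $y$ with their first coordinates. This halves all distances, and leaves the form of Lemma~\ref{lem:rigid} unchanged.

\subsection{Convolved ECE and interval CE}

\begin{definition}[\cite{BN24,BGHN23}]
Let $\pi_R:\R\to[0,1]$ be the even, $2$-periodic function that is the identity on $[0,1]$. Let $\hat v:=\pi_R(v+\eta)$ for an independent $\eta\sim\mathcal N(0,\sigma^2)$, and let $\cece_\sigma:=\E|\E[y-v\mid\hat v]|$. This is nonincreasing in $\sigma$, and $\cece$ is the unique $\sigma$ with $\cece_\sigma=\sigma$.

Let $\rint(w)$ be the mean of $\ece_\cP$ over a uniformly shifted partition into intervals of length $w$. Then $\sint:=\inf_{j\in\mathbb Z_{\ge0}}(\rint(2^{-j})+2^{-j})$.
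\end{definition}

\begin{theorem}\label{thm:measures}
For $\eps_1\le c$ and $\eps_2\le c\eps_1$, the sample complexity of $(\eps_1,\eps_2)$-testing either $\cece$ or $\sint$ is $\Theta(S(1/\eps_1,\eps_1,\eps_2))$.
\end{theorem}
\begin{proof}
\emph{Upper bound for $\sint$.} Let $w\in(\eps_1/4,\eps_1/2]$ be a power of two. If $\sint\ge\eps_1$, then $\rint(w)\ge\eps_1/2$. Merging adjacent intervals shows that $\rint(2w')\le\rint(w')$ for all $w'$. So if $\sint\le\eps_2<w$, then $\rint(w)\le\eps_2$. Since $\rint(w)$ is an imbalance, with $\xi=v$ and $z=y-v$, Proposition~\ref{prop:core} applies.

\emph{Upper bound for $\cece$.} Let $\sigma=\eps_1/2$, $\xi=\hat v$ and $z=y-v$. Let $w$ be $2\sigma$ times the length of a standard Gaussian vector in $\R^3$. Then a uniform point of $[-\frac w2,\frac w2]$ has law $\mathcal N(0,\sigma^2)$, and $\E[1/w]\lesssim1/\sigma$. Let $\cP$ be a uniformly shifted partition of $[0,1]$ into intervals of length $w$, so that $\E|\cP|\lesssim1/\eps_1$.

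Let $\zeta$ be the signed measure $B\mapsto\E[z\ind(\xi\in B)]$. Its total variation norm is $\cece_\sigma$. With $\mathsf u_w$ the uniform density on $[-\frac w2,\frac w2]$,
\[\cece_\sigma\ \ge\ \imb=\E_w\norm{\mathsf u_w*\zeta}_1\ \ge\ \norm{\mathcal N(0,\sigma^2)*\zeta}_1\ \ge\ \cece_{\sqrt2\sigma}.\]
For the last step, let $\eta'$ be an independent copy of $\eta$. Given $v$, the variables $\pi_R(\hat v+\eta')$ and $\pi_R(v+\eta+\eta')$ have the same law, and pushing a measure forward does not increase its norm. By monotonicity, $\cece\le\eps_2$ implies $\imb\le\eps_2$, and $\cece\ge\eps_1$ implies $\imb\ge\eps_1$. Apply Proposition~\ref{prop:core}.

\emph{Lower bounds.} Both measures are at most $\ece$. Let $\nu$ be the law of $(v,\E[y\mid v])$. Averaging $y$ over intervals gives $\rce(\nu)\le\sint$. Taking $u=\E[y\mid\hat v]$ gives $\rce(\nu)\le\cece_\sigma+2\E|\hat v-v|$ for every $\sigma$, so $\rce(\nu)\le3\,\cece$. Apply Lemma~\ref{lem:embed} with $\beta=C\eps_1$ and $a=\eps_2/400$. With probability at least $0.96$, both measures are at most $\eps_2$ under $\Pi_0$ and at least $\eps_1$ under $\Pi_1$. The simulation in Theorem~\ref{thm:lower}, with $x=v$, completes the proof.
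\end{proof}

\subsection{Tolerant closeness testing}

\begin{corollary}\label{cor:closeness}
Let $N\ge C$, $\eps\le c$ and $a\le c\eps$. Given samples from unknown distributions $P,Q$ on $[N]$, the sample complexity of distinguishing $\norm{P-Q}_1\le a$ from $\norm{P-Q}_1\ge\eps$ is $\Theta(S(N,\eps,a))$.
\end{corollary}
\begin{proof}
Let $z$ be a uniform sign, and draw $\xi$ from $P$ if $z=1$ and from $Q$ otherwise. For the partition into singletons, $\imb=\frac12\norm{P-Q}_1$. So Proposition~\ref{prop:core} gives the upper bound.

For the lower bound, apply Proposition~\ref{prop:priors} with $\beta=6400\eps$ and with $a/1600$ in place of $a$. Let $P=\lambda/\norm\lambda_1$ and $Q=\mu/\norm\mu_1$. Items 2 and 3 give $\norm{P-Q}_1\le2\norm{\lambda-\mu}_1/\norm\mu_1\le a$. For every $t>0$ we have $|t(1+\beta)-1|+|t(1-\beta)-1|\ge\beta$. Pairing good indices of opposite signs, Items 2 and 4 therefore give $\norm{P-Q}_1\ge\frac N{16}\cdot\frac{\beta\ell}{400n}=\eps$. Under Item 2, the counts supply $n/16$ samples from each distribution with probability at least $0.99$. A tester with that many samples would contradict Item 1.
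\end{proof}

\section{Repeated labels}\label{sec:labels}

We finally consider testers that receive, with each $x$, labels $y_1,\ldots,y_m$ drawn independently with mean $p(x)$. Let $z:=p(x)-v$. For $d\le m$, the product $\prod_{j\le d}(y_j-v)$ has conditional mean $z^d$. So the tester can estimate expectations of polynomials in $z$ of degree at most $m$. We build suitable polynomials from a generalized Jackson kernel (see \cite{DL93}).

\begin{lemma}\label{lem:kernel}
Let $\delta\in(0,1]$ and $A\ge2$. There are bounded random variables $(Z_z)_{z\in[-1,1]}$ with $\E Z_z=z$ and $\E(|Z_z-z|-\delta)_+\le\delta/A$, such that for every continuous $\phi$, the map $z\mapsto\E\phi(Z_z)$ is a polynomial of degree $O(\delta^{-1}\log A)$.
\end{lemma}
\begin{proof}
Let $b=\lceil60/\delta\rceil$ and $r=\lceil\log_2A\rceil+1$. Let $T\in[-\pi,\pi]$ have density proportional to $\big(\frac{\sin(bt/2)}{b\sin(t/2)}\big)^{2r}$, an even trigonometric polynomial of degree less than $br$. This expression is at least $\frac12$ for $|t|\le\frac1{b\sqrt r}$, and at most $(\frac\pi{b|t|})^{2r}$ everywhere on $[-\pi,\pi]$. Hence
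\[\E\Big[|T|\,\ind\Big(|T|>\frac{2\pi}b\Big)\Big]\le2b\sqrt r\int_{2\pi/b}^\infty t\Par{\frac\pi{bt}}^{2r}dt\le\frac{60}{4^rb}\le\frac\delta A,\]
and $1-\E\cos T\le\E|T|\le11/b$. For $z=\cos\vartheta$, let $Z_z:=\cos(\vartheta+T)/\E\cos T$. Then $\E Z_z=z$ and $|Z_z-z|\le|T|+22/b$, which gives the tail bound. Finally, $\E\phi(Z_z)$ is an even trigonometric polynomial in $\vartheta$ of degree less than $br$, and so is a polynomial in $z$ of that degree.
\end{proof}

\begin{theorem}\label{thm:labels}
Let $0<\eps_2<\eps_1\le1$. If $\eps_2\ge Cm\eps_1^2$, there is no $(\eps_1,\eps_2)$-tester for $\dce$ with $m$ labels per example, for any number of examples. If $\eps_2\le\eps_1/200$, there is one with $m=\lceil C\frac{\eps_2}{\eps_1^2}\log\frac{\eps_1}{\eps_2}\rceil$ labels per example and $2^{O(m)}\eps_1^{-O(1)}$ examples.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $\beta=20\eps_1$, $\tau=\frac1{64m}$ and $q=2\beta/\tau$. Since $Cm\eps_1^2\le\eps_2<\eps_1$, we have $q\le1$ for large $C$. By \eqref{eq:mb}, Lemma~\ref{lem:moments} applies with $I=[-\frac12,\frac12]$, $M=m$ and $\omega=4m$. Multiplying by a random sign, we may assume $\pi_0,\pi_1$ are symmetric. Note that $\E_{\pi_0}|t|\le\tau/8$.

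Define $\nu_b$ by letting $v$ be uniform on $\{\frac12\pm\beta\}$ and, independently, $p=\frac12+t$ with $t\sim(1-q)\delta_0+q\pi_b$. Lemma~\ref{lem:rigid} gives $5\,\rce(\nu_0)\ge\beta-2q\cdot\frac\tau8=\frac\beta2$, so $\rce(\nu_0)\ge2\eps_1$.

Under $\nu_1$, each of $t=\pm\tau$ has probability at least $q/4$. Exchange a $q/4$ fraction of the mass at $v=\frac12-\beta$, all with $t=\tau$, for the same fraction of the mass at $v=\frac12+\beta$, all with $t=-\tau$. The two conditional means of $p$ become $\frac12\mp\frac{q\tau}2=\frac12\mp\beta$, so the result is calibrated. Hence $\rce(\nu_1)\le\frac q4\cdot2\beta=64m\beta^2\le\eps_2/2$.

The law of $m$ labels depends only on the first $m$ moments of $p$, and these agree under $\nu_0$ and $\nu_1$. By Lemma~\ref{lem:hide}, for any number of examples and large enough $K$, no tester can succeed on both $\cI_K(\nu_0)$ and $\cI_K(\nu_1)$.
\end{proof}

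\begin{proof}[Proof of the upper bound]
By Theorem~\ref{thm:upper} we may assume $\eps_2\gtrsim\eps_1^2$. Let $w=\eps_1/100$ and $A=\eps_1/(100\eps_2)\ge2$. Let $U$ be a uniformly shifted grid of spacing $w$, restricted to $[-w,1+w]$. A bar denotes rounding to the nearest point of $U$. For $B\in\{1,A\}$, define
\[\Phi_B:=\min_{u:\cX\to U}\ B\,\E|u-\bar v|+\sum_{t\in U}\left|\E[z\,\ind(u=t)]\right|.\]
We will estimate a quantity that lies, up to $O(w)$, between $\Phi_1$ and $\Phi_A$.

\emph{Step 1: comparison with $\dce$.} For any $u$, the calibrated predictor $\E[y\mid u]$ is at distance at most $\E|\E[z\mid u]|+2\E|u-v|$ from $f$. So $\dce\le2\Phi_1+w$. Conversely, for a calibrated $g$, take $u=\bar g$. The sum over $t$ is then at most $\E|g-v|$. Rounding is monotone and unbiased, so $|\bar g-\bar v|$ has mean $|g-v|$ over the shift. Thus $\E_U\Phi_A\le(A+1)\dce$.

\emph{Step 2: relaxing the light points.} Let $H$ be the set of features seen in a first batch of $\eps_1^{-O(1)}$ examples. With probability at least $0.95$, it contains every point of mass at least $w^2/|U|$; assume this from now on. Let $\Phi_B'\le\Phi_B$ be the relaxation in which each point outside $H$ may be split among grid points. Rounding these splits independently increases the objective by at most $(|U|\sum_{x\notin H}\Pr[x]^2)^{1/2}\le w$ in expectation, by Cauchy--Schwarz. So $\Phi_1\le\Phi_1'+w$.

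For $\sigma\in[-1,1]^U$ and $t\in U$, let $\phi^B_{\sigma,t}(z):=\max_{t'\in U}\big((\sigma_t-\sigma_{t'})z-B|t-t'|\big)$. For each fixed assignment of $H$, the minimax theorem applies to the splits and $\sigma$. It gives
\begin{equation}\label{eq:dual}
\Phi_B'=\min_{u:H\to U}\max_\sigma\ \E\Big[\ind(x\in H)\big(B|u-\bar v|+\sigma_uz\big)+\ind(x\notin H)\big(\sigma_{\bar v}z-\phi^B_{\sigma,\bar v}(z)\big)\Big].
\end{equation}

\emph{Step 3: a polynomial in between.} Let $\delta=\min(1,(A-1)w/2)$, take $Z_z$ from Lemma~\ref{lem:kernel}, and set $\psi_{\sigma,t}(z):=\E\phi^A_{\sigma,t}(Z_z)$. This is a polynomial of degree $O(\delta^{-1}\log A)$, which is at most $m$ for large $C$. The function $\phi^A_{\sigma,t}$ is convex and $2$-Lipschitz. Distinct grid points are at least $w$ apart, so comparing the maxima term by term gives $\phi^A_{\sigma,t}(z')\le\phi^1_{\sigma,t}(z)$ whenever $|z'-z|\le\delta$. Jensen's inequality and the tail bound of Lemma~\ref{lem:kernel} now give
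\[\phi^A_{\sigma,t}\le\psi_{\sigma,t}\le\phi^1_{\sigma,t}+2w\quad\text{on }[-1,1].\]
Let $\Psi$ be the right side of \eqref{eq:dual} with $B=1$ and with $\psi$ in place of $\phi^1$. Then $\Phi_1-3w\le\Psi\le\Phi_A$. By Step 1, $\dce\ge\eps_1$ implies $\Psi\ge0.4\eps_1$. Likewise, $\dce\le\eps_2$ implies $\Psi\le10(A+1)\eps_2\le0.2\eps_1$ with probability at least $0.9$.

\emph{Step 4: estimation.} The value $\Psi$ depends on the instance only through $\Pr[x=x']$ and $\E[z\ind(x=x')]$ for $x'\in H$, and $\E[z^d\ind(x\notin H,\bar v=t)]$ for $0\le d\le m$ and $t\in U$. Each of these has an unbiased estimator bounded by $1$. The polynomials $\psi_{\sigma,t}$ are bounded by $3$ on $[-1,1]$, so their coefficients are at most $2^{O(m)}$. A second batch of $2^{O(m)}\eps_1^{-O(1)}$ examples therefore determines $\Psi$ to within $0.05\eps_1$ with probability at least $0.95$. We answer ``yes'' exactly when the estimate is at most $0.3\eps_1$.
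\end{proof}

\end{document}
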